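# A short proof of the convergence rate of a non-parametric change-point estimator within a linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

Bardet and Maksaei (2026) estimate the time at which a homoscedastic linear model ceases to hold by minimizing a penalized residual variance. They state a logarithmic convergence rate under sub-exponential errors. We derive this rate from one algebraic identity and the inequalities of Markov and Hájek–Rényi, using only a fourth moment. The original statement needs a correction: it is false when the regressors can absorb the change. We prove its conclusion under an identifiability condition that is also necessary, so the proof covers every model for which that conclusion is true.

*Keywords:* Change detection; Linear model; Hájek–Rényi inequality

## 1 Introduction

Real responses $Y_1,\dots,Y_N$ are observed together with deterministic regressors $Z_1,\dots,Z_N\in\mathbb R^p$. Up to an unknown time $n$ they satisfy $Y_t=Z_t'\theta+\varepsilon_t$, with centered i.i.d. errors. After that time an unspecified perturbation is added, and the problem is to locate $n$.

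If the second regime is also linear, least squares locates the break to within $\mathcal O_{\mathbb P}(1)$; see Bai and Perron (1998). The use of the Hájek–Rényi inequality to obtain such rates is classical, and we take it from Bai (1994) and Lavielle and Moulines (2000).

For a non-parametric second regime, Bardet (2025) proposed to minimize a penalized version of the residual variance $\widehat\sigma^2(t)$ of the first $t$ observations. Bardet and Maksaei (2026), hereafter BM, introduced the criterion

$$\widehat{Cr}(t)=\Big(1+M\frac{N}{t\log^\beta(t)}\Big)\widehat\sigma^2(t).$$

Their Theorem 3.1 states that its minimizer lies within $\log^{\beta'}(N)$ of $n$ with probability tending to one, for all $M>0$ and $\beta'>2\beta$. Their argument is the only one we know of. It divides the range of $t$ into four zones and estimates the operator and Frobenius norms of a quadratic form in each. It then sums bounds of Hanson–Wright and Bernstein type, with the help of a projection lemma from Bardet (2025).

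We instead write $\widehat{Cr}(t)-\widehat{Cr}(n)$ exactly as the sum of a signal, a penalty and a noise term, and control the noise for all $t$ at once. No matrix norm or exponential inequality is needed.

The theorem of BM cannot be proved exactly as printed, because there are models that satisfy all its assumptions and for which the estimator is inconsistent (Proposition 3.1). We therefore replace their Assumption B by a necessary and sufficient condition for their conclusion. This condition is weaker than the projection bound on which their proof relies, and it follows from Assumption B for the usual designs. The estimator, the rate and the ranges of all parameters are unchanged.

Section 2 sets out the model, Section 3 states the results and Section 4 proves them.

## 2 Framework and assumptions

The errors $(\varepsilon_i)_{i\ge1}$ are i.i.d. and centered, with variance $\sigma^2\in(0,\infty)$. The design $(Z_i)_{i\geq 1}$ is deterministic, and $Z_1,\dots,Z_p$ are linearly independent. For $p\le t\le N$ we write:

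- $Z(t)$ for the matrix with rows $Z_1',\dots,Z_t'$;
- $H(t)$ for the orthogonal projection onto its column space, and $I(t)$ for the identity of $\mathbb R^t$;
- $Y(t)=(Y_1,\dots,Y_t)'$ and $\varepsilon(t)=(\varepsilon_1,\dots,\varepsilon_t)'$.

The three assumptions of BM are as follows.

**Assumption A:** *For some $\theta\in\mathbb R^p$ and some random sequence $(\delta_k)_{k\ge1}$ independent of the errors,*

$$Y_i=Z_i'\theta+\varepsilon_i\quad(i\le n),\qquad Y_i=Z_i'\theta+\delta_{i-n}+\varepsilon_i\quad(n<i\le N).$$

**Assumption B:** *For some $C>0$ and some finite random $k_0$, both not depending on $N$, almost surely*

$$\Delta_k:=\sum_{i=1}^k\delta_i^2\ge Ck\quad\text{and}\quad\max_{i\le k}\delta_i^2\le\frac{\Delta_k}{2p}\qquad\text{for all }k\ge k_0.$$

**Assumption C:** *$n=\lceil\tau N\rceil$ for a fixed $\tau\in(0,1)$.*

Given $M,\alpha,\beta>0$, put $t_N=\max(p+1,[\log^\alpha(N)])$ and define

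$$a(t)=1+\frac{MN}{t\log^\beta(t)},\qquad \widehat{Cr}(t)=\frac{a(t)}{t-p}\,\|(I(t)-H(t))Y(t)\|^2,$$

$$\widehat n=\arg\min_{t_N\le t\le N}\widehat{Cr}(t),\qquad\widehat\tau=\frac{\widehat n}{N}.$$

Ties may be broken in any way.

The criterion depends on the perturbation only through its component orthogonal to the design. Let $D(t)=(0,\dots,0,\delta_1,\dots,\delta_{t-n})'\in\mathbb R^t$, with $D(t)=0$ for $t\le n$, and set

$$G_t=\|(I(t)-H(t))D(t)\|^2,\qquad \Gamma_N(r)=\log^\beta(N)\min_{n+r\le t\le N}\frac{G_t}{t-n}\quad(r>0),$$

where $\min\emptyset=+\infty$. Our replacement for Assumption B is the following.

**Assumption B′:** *For every $\beta'>2\beta$, $\Gamma_N(\log^{\beta'}(N))\to\infty$ in probability.*

**Remark 1.** In the proof of their Lemma 4.2, BM use the bound $G_t\ge\frac C2(t-n)$, with a reference to Bardet (2025). This bound gives $\Gamma_N(r)\ge\frac C2\log^\beta(N)$, so Assumption B′ holds whenever that step is valid.

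Assumption B alone does not give such a bound, as two examples show.

- **Example 1.** Take $p=1$, any $\tau$, and $Z_i=\delta_i=(3/2)^{i/2}$. Assumption B holds because $\Delta_k\ge k$ and, for $k\ge3$, $\Delta_k\ge(1+\frac23+\frac49)\delta_k^2>2\delta_k^2$. The vector $D(N)-Z(N)/Z_n$ vanishes beyond its $n$-th coordinate, so $G_N\le\sum_{j\ge0}(2/3)^j=3$.

- **Example 2** (bounded design with an intercept). Take $p=2$, $\tau=1/2$ and $\delta_k=1$, so that Assumption B holds with $C=1$ and $k_0=4$. Put $n_j=2^{2^j}$ and $Z_i=(1,x_i)'$. Here $x_i=1$ if $i=1$ or $n_j<i\le2n_j$ for some $j\geq 0$, and $x_i=0$ otherwise. For $N=2n_j$ with $j\geq1$, comparing $D(N)$ with the column $(x_i)_{i\le N}$ gives $G_N\le\sum_{i\le n}x_i\le2n_{j-1}=2\sqrt n$.

## 3 Convergence rate of the estimators

Theorem 3.1 of BM asserts (3.1) below for sub-exponential errors under Assumptions A, B and C. Here is its corrected form.

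**Theorem 3.1.** *Suppose that $\mathbb E[\varepsilon_1^4]<\infty$, as is the case for sub-exponential errors, and that Assumptions A and C hold. Fix $\alpha,\beta>0$. Then*

$$\mathbb P\big(|\widehat n-n|\ge\log^{\beta'}(N)\big)\to0\quad\text{and}\quad\mathbb P\Big(|\widehat\tau-\tau|\ge\frac{\log^{\beta'}(N)}N\Big)\to0\tag{3.1}$$

*hold for all $M>0$ and all $\beta'>2\beta$ if and only if Assumption B′ holds.*

*More precisely, fix $M>0$, put $c^*=\sigma^2M/\tau$, and let $r_N/\log^{2\beta}(N)\to\infty$.*

*(i) With no further assumption, $\mathbb P(\widehat n\le n-r_N)\to0$.*

*(ii) If $\mathbb P(\Gamma_N(r_N)\ge c)\to1$ for some $c>c^*$, then $\mathbb P(|\widehat n-n|\ge r_N)\to0$.*

*(iii) If $\mathbb P(|\widehat n-n|\ge r_N)\to0$ and $R_N/r_N\to\infty$, then $\mathbb P(\Gamma_N(R_N)\ge c)\to1$ for every $c<c^*$.*

The exponent $2\beta$ has a familiar source. The penalty creates a drift of order $\lambda\asymp\log^{-\beta}(N)$ per observation, and this drift dominates a centered random walk after about $\lambda^{-2}$ steps. The same scale governs small shifts in Bai (1994).

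In the usual settings Assumption B is enough, and the rate is slightly better than (3.1).

**Corollary 1.** *Suppose that $\mathbb E[\varepsilon_1^4]<\infty$ and that Assumptions A, C and the first inequality of Assumption B hold. Suppose also that either*

*(a) for some $\kappa>0$ and all large $N$, $\|Z(n)u\|^2\ge\kappa\|Z(N)u\|^2$ for every $u\in\mathbb R^p$; or*

*(b) the $\delta_k$ are i.i.d. and centered with a finite fourth moment, the design being arbitrary.*

*Then $\widehat n-n=\mathcal O_{\mathbb P}(\log^{2\beta}(N))$ for all $M,\alpha,\beta>0$. In particular, (3.1) holds.*

Case (b) contains the change of variance considered by BM. Case (a) holds if $W_t^{-1}Z'(t)Z(t)W_t^{-1}$ has a positive definite limit, where $W_t=\operatorname{diag}(t^{s_1},\dots,t^{s_p})$ and $s_j\ge0$. Indeed, $\|Z(t)u\|$ is then comparable to $\|W_tu\|$ for large $t$, and $\|W_nu\|\ge\tau^{\max_j s_j}\|W_Nu\|$. This covers polynomial trends and the standard case in which $N^{-s}Z'(N)Z(N)$ has a positive definite limit.

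For arbitrary designs, on the other hand, Assumptions A, B and C do not ensure consistency, even with Gaussian errors.

**Proposition 3.1.** *Suppose that $\mathbb E[\varepsilon_1^4]<\infty$. For all $M,\alpha,\beta>0$, we have $\widehat\tau\to1$ in probability in Example 1, and along $N=2n_j$ in Example 2.*

## 4 Proofs

Let $\mu=\mathbb E[\varepsilon_1^4]$ and

$$S_t=\|(I(t)-H(t))\varepsilon(t)\|^2,\qquad L_t=D(t)'(I(t)-H(t))\varepsilon(t).$$

By Assumption A, the residual sum of squares at time $t$ is $S_t+2L_t+G_t$. Note that $S_p=0$, and that $L_t=G_t=0$ for $t\le n$.

The only external result we use is the inequality of Hájek and Rényi (1955). If $X_1,\dots,X_l$ are independent, centered and square integrable, $c_1\ge\dots\ge c_l>0$ and $\eta>0$, then

$$\mathbb P\Big(\max_{k\le l}c_k|X_1+\dots+X_k|\ge\eta\Big)\le\frac1{\eta^2}\sum_{k=1}^lc_k^2\,\mathbb E[X_k^2].\tag{4.1}$$

**Lemma 4.1.** *There is a constant $K=K(p,\mu)$ with the following property. Let $m\in\{p,\dots,N\}$, $h\ge1$ and $\eta>0$. With probability at least $1-K/(\eta^2h)$, for all $p\le t\le N$,*

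$$|S_t-S_m-\sigma^2(t-m)|\le\eta\,(|t-m|+h)\quad\text{and}\quad L_t^2\le\eta\,(|t-m|+h)\,G_t.$$

*Proof of Lemma 4.1.* For a unit vector $u\in\mathbb R^t$,

$$\mathbb E[(u'\varepsilon(t))^4]=\mu\sum_iu_i^4+3\sigma^4\sum_{i\ne j}u_i^2u_j^2\le3\mu.$$

Hence, for any unit vectors $u_t\in\mathbb R^t$, Markov's inequality gives

$$\mathbb P\big(\exists t:\ (u_t'\varepsilon(t))^2>\eta(|t-m|+h)\big)\le\frac{3\mu}{\eta^2}\sum_{k\in\mathbb Z}\frac1{(|k|+h)^2}\le\frac{9\mu}{\eta^2h}.\tag{4.2}$$

Conditionally on $(\delta_k)$, we have $L_t=\sqrt{G_t}\,u_t'\varepsilon(t)$ for fixed unit vectors $u_t$. So (4.2) gives the second bound.

For the first bound, write

$$S_t-\sigma^2t=\sum_{i\le t}(\varepsilon_i^2-\sigma^2)-\|H(t)\varepsilon(t)\|^2.$$

The last term is a sum of $p$ squares of the form $(u_t'\varepsilon(t))^2$, and (4.2) applies to each. To the variables $\varepsilon_i^2-\sigma^2$ apply (4.1) with $c_k=1/(k+h)$, once forwards from $m+1$ and once backwards from $m$. Each of these two exceptional events has probability at most $\mu/(\eta^2h)$. Outside all the exceptional events,

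$$|S_t-S_m-\sigma^2(t-m)|\le(2p+1)\,\eta\,(|t-m|+h)\quad\text{for all }t.$$

It remains to replace $\eta$ by $\eta/(2p+1)$. $\square$

From now on $N$ is large and $r=r_N$ satisfies $r/\log^{2\beta}(N)\to\infty$. Put

$$\lambda=a(n)-1\sim\frac{M}{\tau\log^\beta(N)},\qquad w_t=|t-n|+r,\qquad F_t=(t-p)\big(\widehat{Cr}(t)-\widehat{Cr}(n)\big).$$

**Lemma 4.2.** *There are numbers $e_N\to0$ and events $\Omega_N$ with $\mathbb P(\Omega_N)\to1$ on which*

$$F_t\ge\sigma^2\lambda(n-t)-e_N\lambda w_t\qquad(t_N\le t\le n),\tag{4.3}$$

$$\big|F_t-G_t+\sigma^2\lambda(t-n)\big|\le e_N(G_t+\lambda w_t)\qquad(n\le t\le N).\tag{4.4}$$

*Proof of Lemma 4.2.* Let $s=S_n/(n-p)$. Since $(t-p)s=S_n+(t-n)s$, we have the identity

$$F_t=a(t)(G_t+2L_t)+\big(a(t)-a(n)\big)S_t+a(n)\big(S_t-S_n-(t-n)s\big).\tag{4.5}$$

Let $\rho=\min(\lambda^2r,\lambda^2n,t_N)^{-1/3}$, which tends to $0$. Apply Lemma 4.1 with $(m,h,\eta)$ equal to $(n,r,\rho\lambda)$, $(p,n,\rho\lambda)$ and $(p,t_N,\rho)$. This gives an event $\Omega_N$ of probability at least $1-3K\rho$ on which

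$$S_t-S_n-\sigma^2(t-n)=o(\lambda w_t),\qquad 2|L_t|\le\sqrt\rho\,(G_t+\lambda w_t),$$

$$s=\sigma^2+o(\lambda),\qquad S_t/t=\sigma^2+o(1).$$

All the $o(\cdot)$ bounds are deterministic and uniform in $t_N\le t\le N$.

The third term of (4.5) is therefore $o(\lambda w_t)$. The first term vanishes for $t\le n$. For $t>n$ it equals $G_t+o(G_t+\lambda w_t)$, because $1\le a(t)\le1+\lambda$. The second term is $S_t/t$ multiplied by

$$t\big(a(t)-a(n)\big)=\lambda(n-t)+\lambda n\Big(\Big(\frac{\log n}{\log t}\Big)^\beta-1\Big).$$

For $t\le n$ the last summand is nonnegative, which proves (4.3). For $t>n$, use $1-x^{-\beta}\le\beta(x-1)$ with $x=\log t/\log n$, together with $\log(t/n)\le(t-n)/n$. The last summand is then at most $\beta\lambda(t-n)/\log n=o(\lambda w_t)$ in absolute value, which proves (4.4). $\square$

*Proof of Theorem 3.1.* We work on $\Omega_N$. Note that $F_{\widehat n}\le0$, that $\sigma^2\lambda\log^\beta(N)\to c^*$, and that $w_t\le2|t-n|$ when $|t-n|\ge r$.

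(i) For $t\le n-r$, (4.3) gives $F_t\ge(\sigma^2-2e_N)\lambda(n-t)>0$. Hence $\widehat n>n-r$.

(ii) If $\Gamma_N(r)\ge c>c^*$, then for $t\ge n+r$, (4.4) gives

$$F_t\ge(1-e_N)G_t-(\sigma^2+2e_N)\lambda(t-n)\ge\big(c-c^*-o(1)\big)\frac{t-n}{\log^\beta(N)}>0.$$

Together with (i), this gives $|\widehat n-n|<r$.

Under Assumption B′, (ii) applies to $r=\log^{\beta'}(N)$ for all $M>0$ and $\beta'>2\beta$. This is the first convergence in (3.1). The second follows from the first with a slightly smaller $\beta'$, since $|n-\tau N|<1$. The rate is thus proved, and only the converse remains.

(iii) For $|t-n|<r$, (4.3) and (4.4) give $F_t\ge-2\sigma^2\lambda r$. Suppose that $\Gamma_N(R_N)<c<c^*$. Then $R_N\le N$, so $r=o(N)$ and

$$\widehat{Cr}(t)-\widehat{Cr}(n)\ge-\frac{4\sigma^2\lambda r}{\tau N}\qquad\text{for }|t-n|<r.$$

On the other hand, let $t^*\ge n+R_N$ attain the minimum defining $\Gamma_N(R_N)$. By (4.4),

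$$\widehat{Cr}(t^*)-\widehat{Cr}(n)\le-\big(c^*-c-o(1)\big)\frac{R_N}{N\log^\beta(N)}.$$

Since $R_N/r\to\infty$, this is below the preceding bound, so $|\widehat n-n|\ge r$. Consequently, for large $N$,

$$\mathbb P(\Gamma_N(R_N)<c)\le\mathbb P(\Omega_N^c)+\mathbb P(|\widehat n-n|\ge r)\to0.$$

Finally, suppose that (3.1) holds for all $M>0$ and $\beta'>2\beta$. Apply (iii) with $r_N=\log^{\beta''}(N)$ and $R_N=\log^{\beta'}(N)$, where $2\beta<\beta''<\beta'$. The variable $\Gamma_N(R_N)$ does not depend on $M$, while $c^*\to\infty$ as $M\to\infty$. Assumption B′ follows. $\square$

*Proof of Corollary 1.* Let $r/\log^{2\beta}(N)\to\infty$. With probability tending to one, $k_0\le r$, and then $\|D(t)\|^2\ge C(t-n)$ for all $t\ge n+r$.

In case (a), let $v=H(t)D(t)$. This vector has the form $Z(t)u$, so $\sum_{i\le n}v_i^2\ge\kappa\|v\|^2$. The first $n$ coordinates of $D(t)$ vanish, so the Cauchy–Schwarz inequality gives

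$$\|v\|^2=v'D(t)\le\sqrt{1-\kappa}\,\|v\|\,\|D(t)\|.$$

Hence $G_t=\|D(t)\|^2-\|v\|^2\ge\kappa\|D(t)\|^2\ge\kappa C(t-n)$.

In case (b), (4.2) also holds with $D(t)$ and $\mathbb E[\delta_1^4]$ in place of $\varepsilon(t)$ and $\mu$. Apply it $p$ times with $(m,h,\eta)=(n,r,C/(4p))$. With probability tending to one, $\|H(t)D(t)\|^2\le\frac C2(t-n)$ for all $t\ge n+r$, and so $G_t\ge\frac C2(t-n)$.

In both cases $\Gamma_N(r)\to\infty$ in probability, and Theorem 3.1(ii) gives $\mathbb P(|\widehat n-n|\ge r)\to0$. Since $r/\log^{2\beta}(N)$ may diverge arbitrarily slowly, $\widehat n-n=\mathcal O_{\mathbb P}(\log^{2\beta}(N))$. $\square$

*Proof of Proposition 3.1.* In both examples $G_N=o(\lambda N)$ along the stated values of $N$. Take $r=\sqrt N$ and work on $\Omega_N$. By the proof of Theorem 3.1(i), $\widehat n>n-r$. For $t>n-r$ we have $t\asymp N$ and $w_t\le2N$, so Lemma 4.2 gives, uniformly in such $t$,

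$$\widehat{Cr}(t)-\widehat{Cr}(n)\ge\sigma^2\lambda\Big(\frac nt-1\Big)-o(\lambda),\qquad\widehat{Cr}(N)-\widehat{Cr}(n)\le\sigma^2\lambda\Big(\frac nN-1\Big)+o(\lambda).$$

Since $\widehat{Cr}(\widehat n)\le\widehat{Cr}(N)$, we obtain $n/\widehat n\le n/N+o(1)$. Therefore $\widehat\tau\to1$ in probability. $\square$
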